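\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath,mathtools}
\usepackage{microtype}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{claim*}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}

\title{The largest singular value of the Jacobian\\of a deep Gaussian sigmoid network,\\uniformly over all inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a network of $m$ independent layers $x\mapsto\phi(\sigma_w\bW_t x+\sigma_b\mathbf b_t)$ on $\R^n$, with Gaussian weights of variance $1/n$, standard Gaussian biases and $\sigma_w,\sigma_b>0$. The activation $\phi$ is smooth, bounded, odd and strictly concave on $(0,\infty)$, as is $\tanh$. The Jacobian is a product of $m$ Gaussian matrices interlaced with diagonal matrices that depend on the input. At a prescribed input it is governed by the mean-field parameter $\chi$, which separates order ($\chi<1$) from chaos ($\chi>1$). We study the supremum $L$ of its largest singular value over \emph{all} inputs, that is, the Lipschitz constant of the network. We let $n\to\infty$ at fixed depth and obtain almost sure bounds that are uniform in the depth: $L^2$ is of order $m\chi^m$ if $\chi<1$, it is $e^{o(m)}$ if $\chi=1$, and it is exponentially larger than $\chi^m$ if $\chi>1$. Hence the worst-case and mean-field growth rates agree exactly when $\chi\le1$, and sufficiently deep networks of this kind are global contractions exactly when $\chi<1$.
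\end{abstract}

\section{Introduction}

The amount by which a random map stretches space can be measured in two ways. One may choose a point before the map is drawn and examine the Jacobian there, or one may draw the map first and search for the point where the Jacobian is largest. The first measurement describes a typical perturbation, whereas the second gives the Lipschitz constant, on which guarantees of robustness or contraction depend. For a linear map the two coincide. For a nonlinear map of $\R^n$, the search has $n$ degrees of freedom with which to exploit the particular realisation, and the answers can be far apart.

In the linear case the answer is explicit. Geman \cite{Geman} treated a single matrix. For a product of $m$ normalised square Gaussian matrices, the largest squared singular value converges to the edge $u_m=(m+1)^{m+1}/m^m\sim em$ of the Fuss--Catalan law \cite{PZ}; see the note of Nait Saada and Naderi \cite{NN}, which is our starting point. Multiplying the norms of the factors would give $4^m$ instead. In a neural network, diagonal matrices of activation slopes are inserted between the Gaussian factors. Poole et al.\ \cite{Poole} and Schoenholz et al.\ \cite{Schoenholz} found that, at a prescribed input, each layer multiplies the squared length of a small perturbation by a number $\chi$. The curve $\chi=1$, the ``edge of chaos'', has become a standard guide for initialisation. Pennington, Schoenholz and Ganguli \cite{PSG} computed the limiting spectrum of the Jacobian at such an input, with an upper edge of order $m\chi^m$, and Pastur \cite{Pastur} derived the limiting distribution rigorously.

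Much less is known uniformly over the input. For scalar-valued networks satisfying a width condition, Lipschitz bounds are given in \cite{Dirksen} for ReLU and in \cite{DFZ} for $\tanh$ with Xavier scaling. Closest to our question, Berlyand, Sarapin, Shmalo, Slavin and Sodin \cite{Berlyand} bound the worst-case gain of a random autoencoder by the supremum of a Gaussian process. Their bound discards the dependence between successive layers and is exact for one layer. For square $\tanh$ networks, the product of the norms certifies contraction only when $\sigma_w<1/2$, although the ordered phase contains arbitrarily large values of $\sigma_w$. The difficulty is that an input chosen after the weights can push neurons towards the steep part of the activation. The resulting expansion might then give it the freedom to do so again at every later layer.

In this work, we show that for sigmoid activations this mechanism changes the growth rate if and only if $\chi>1$. Throughout the ordered phase, the worst input gains only a bounded factor over a typical one, whatever the depth. We follow the Gaussian width of the image from layer to layer, an idea that appears in \cite{GSB}. Our tool is Gordon's inequality \cite{Gordon}, in a Wasserstein form close to that used for a single projection by Montanari and Zhou \cite{MZ}. The main new ingredient is a pair of scalar Gaussian inequalities, which show that a suitably weighted width contracts by the factor $\sqrt\chi$ even when it is large. In the chaotic phase, we construct exceptional inputs by repeated selection, controlled by an energy integral in the manner of Kaufman \cite{Kaufman}. We do not determine the exact order of growth at $\chi=1$, or the exact rate for $\chi>1$.

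\section{Theorem and Its Proof}

We call $\phi\in C^3(\R)$ a \emph{sigmoid} if it is odd, if it and its first three derivatives are bounded, and if $\phi''<0$ on $(0,\infty)$. Examples are $\tanh$, $\operatorname{erf}$ and $\arctan$. Then $\phi'$ is positive and decreasing in $|x|$, and $x\phi'(x)<\phi(x)$ for $x>0$.

Let $\bW_t\in\R^{n\times n}$ have i.i.d.\ centred Gaussian entries of variance $1/n$, and let $\mathbf b_t\in\R^n$ be standard Gaussian, all independent. For $x_0\in\R^n$, set
\[
h_t=\sigma_w\bW_tx_{t-1}+\sigma_b\mathbf b_t,\qquad x_t=\phi(h_t),
\]
where $\phi$ acts entrywise. The map $f_m\colon x_0\mapsto x_m$ has Jacobian
\[
\bJ_m(x_0)=\sigma_w^m\,\bD_m\bW_m\cdots\bD_1\bW_1,\qquad \bD_t=\operatorname{diag}\phi'(h_t),
\]
and Lipschitz constant $L_{m,n}\coloneqq\sup_{x\in\R^n}s_1(\bJ_m(x))$. With $g$ standard normal, put
\[
V(q)\coloneqq\sigma_w^2\,\E\phi(\sqrt q\,g)^2+\sigma_b^2,\qquad
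\chi_q\coloneqq\sigma_w^2\,\E\phi'(\sqrt q\,g)^2 .
\]
The function $q\mapsto\chi_q$ is decreasing. The function $V$ takes values in $I\coloneqq[\sigma_b^2,q_{\max}]$, where $q_{\max}\coloneqq\sigma_w^2\sup\phi^2+\sigma_b^2$, and $x\phi'(x)\le\phi(x)$ gives
\begin{equation}\label{eq:V}
0\le\frac{d\log V}{d\log q}\le1-\frac{\sigma_b^2}{q_{\max}} .
\end{equation}
For $\sigma_b>0$ it therefore has a unique fixed point $q_*$, and we write $\chi\coloneqq\chi_{q_*}$.

\begin{theorem*}
Let $\phi$ be a sigmoid and $\sigma_w,\sigma_b>0$. There are constants $C,\eta>0$ and a sequence $\delta_m\to0$, depending only on $\phi,\sigma_w,\sigma_b$, such that the following hold almost surely for every $m\ge1$.
\begin{enumerate}
\item[(i)] If $\chi<1$, then
$\displaystyle (m+1)\chi^m\le\varliminf_{n\to\infty}L_{m,n}^2\le\varlimsup_{n\to\infty}L_{m,n}^2\le Cm\chi^m$.
\item[(ii)] If $\chi=1$, then
$\displaystyle m+1\le\varliminf_{n\to\infty}L_{m,n}^2\le\varlimsup_{n\to\infty}L_{m,n}^2\le e^{\delta_m m}$.
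\item[(iii)] If $\chi>1$, then
$\displaystyle \varliminf_{n\to\infty}L_{m,n}^2\ge C^{-1}e^{\eta m}\chi^m$.
\end{enumerate}
Moreover, if $\chi\le1$, then $\varlimsup_{n\to\infty}n^{-1/2}\operatorname{diam}f_m(\R^n)\le\delta_m$.
\end{theorem*}

\begin{proof}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a scalar random variable. On $\R^n$ we use the normalised quantities $|x|=\|x\|/\sqrt n$, $\langle x,y\rangle=x\cdot y/n$ and $\tr=\frac1n\operatorname{Tr}$. Positive constants $c,C,c_1,C_0,\dots$ depend only on $\phi,\sigma_w,\sigma_b$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability exponentially small in $n$, at a rate that may depend on all fixed parameters, including the depth. A statement holds w.o.p.\ with error $o(1)$ if, for every $\delta>0$, it holds w.o.p.\ with error at most $\delta$. We prove all bounds in this form, and the Borel--Cantelli lemma makes them almost sure.

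It is convenient to absorb the bias by setting
\[
\bG_t=(\sqrt n\,\bW_t,\mathbf b_t),\qquad \xi(x)=(\sigma_wx/\sqrt n,\ \sigma_b),\qquad q(x)=\|\xi(x)\|^2 .
\]
Then $\bG_t$ is a standard Gaussian $n\times(n+1)$ matrix, $h_t=\bG_t\xi(x_{t-1})$, and $\|\bG_t\|\le3\sqrt n$ w.o.p. We fix a reference input $\bar x_0$ with $q(\bar x_0)=q_*$. By Hoeffding's inequality, its trajectory satisfies $q(\bar x_t)=q_*+o(1)$ w.o.p.

\medskip\noindent\emph{Step 1: the lower bounds in (i) and (ii).}
These follow from the moment computation of \cite{PSG} at the reference input. Let $\bS_t=\bJ_t(\bar x_0)\bJ_t(\bar x_0)^\top$, so that $\bS_t=\sigma_w^2\bD_t\bW_t\bS_{t-1}\bW_t^\top\bD_t$. In this formula, resample the action of $\bW_t$ on $\bar x_{t-1}$ while keeping $\bD_t$. The new matrix is independent of $(\bD_t,\bS_{t-1})$. The change has rank one and w.o.p.\ bounded norm, so it alters normalised traces by $O(1/n)$. Wick's formula and Gaussian concentration now give, w.o.p.,
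\begin{align*}
\tr\bS_t&=\sigma_w^2\tr\bD_t^2\,\tr\bS_{t-1}+o(1),\\
\tr\bS_t^2&=\sigma_w^4\big[(\tr\bD_t^2)^2\tr\bS_{t-1}^2+\tr\bD_t^4\,(\tr\bS_{t-1})^2\big]+o(1).
\end{align*}
Here $\sigma_w^2\tr\bD_t^2=\chi+o(1)$ and $\tr\bD_t^4\ge(\tr\bD_t^2)^2$. Thus each layer increases $\tr\bS_t^2/(\tr\bS_t)^2$ by at least $1-o(1)$, and
\[
L_{m,n}^2\ge\frac{\tr\bS_m^2}{\tr\bS_m}\ge(m+1)\chi^m-o(1).
\]

\medskip\noindent\emph{Step 2: the action of one layer on a whole set.}
Let $\bG\in\R^{n\times d}$, $\bg\in\R^n$ and $\bzeta\in\R^d$ be independent and standard Gaussian. For every compact $\mathcal A\subset\R^d\times\R^n$, Gordon's inequality\footnote{The theorem of \cite{Gordon} concerns centred Gaussian arrays $X_{a,u},Y_{a,u}$ such that $\E X_{a,u}X_{a',u'}\ge\E Y_{a,u}Y_{a',u'}$, with equality when $a=a'$. For any levels $\lambda_{a,u}$, it gives $\Prob(\bigcap_a\bigcup_u\{X_{a,u}\ge\lambda_{a,u}\})\ge\Prob(\bigcap_a\bigcup_u\{Y_{a,u}\ge\lambda_{a,u}\})$. Take $a=(\xi,y)$, $\|u\|=1$, $X=u\cdot\bG\xi+g\|\xi\|$ with an independent standard normal $g$, and $Y=\|\xi\|\,u\cdot\bg-\bzeta\cdot\xi$. The covariances differ by $(1-u\cdot u')(\|\xi\|\|\xi'\|-\xi\cdot\xi')$. Letting the levels decrease to $u\cdot y$, taking complements and restricting to $g\le0$ gives \eqref{eq:gordon}.} gives
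\begin{equation}\label{eq:gordon}
\Prob\big(\exists(\xi,y)\in\mathcal A:\ \bG\xi=y\big)\le
2\,\Prob\big(\exists(\xi,y)\in\mathcal A:\ \big\|y-\|\xi\|\bg\big\|\le\bzeta\cdot\xi\big).
\end{equation}
We use it through the following consequence, in which $d=n+1$.

\begin{claim*}
Let $\Xi\subset\R^{n+1}$ be a random compact set, contained w.o.p.\ in a ball of fixed radius $r$ about the origin, and let $\xi_0$ be a random unit vector. Let $\bG,\bzeta$ and $\bz\in\R^n$ be standard Gaussian, independent of each other and of $(\Xi,\xi_0)$. Suppose that, for a fixed continuous function $w\ge0$, w.o.p.
\begin{equation}\label{eq:profile}
n^{-1/2}|\bzeta\cdot\xi|\le w(\|\xi\|)+o(1)\qquad\text{for all }\xi\in\Xi .
\end{equation}
Then w.o.p., for all $\xi\in\Xi$ simultaneously, the empirical law of the rows of $(\bG\xi_0,\bz,\bG\xi)$ is within $o(1)$, in quadratic Wasserstein distance, of the law of some triple $(g_0,z,Y+e)$ with
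\begin{equation}\label{eq:model}
Y=\alpha g_0+\sqrt{\|\xi\|^2-\alpha^2}\;g,\qquad \alpha=\xi\cdot\xi_0,\qquad \|e\|_2\le w(\|\xi\|).
\end{equation}
Here $g_0,g,z$ are independent standard normals, and $e$ may depend on them.
\end{claim*}

To see this, fix $\delta>0$ and condition on $\Xi,\xi_0,\bG\xi_0,\bz$. Call a pair $(\xi,y)$ with $\xi\in\Xi$ and $|y|\le3r$ \emph{bad} if the empirical law of $(\bG\xi_0,\bz,y)$ is at distance at least $\delta$ from all the laws allowed by \eqref{eq:model}. This distance is continuous in $(\xi,y)$, so the bad pairs form a compact set. Write $\xi=\alpha\xi_0+\xi^\perp$ and apply \eqref{eq:gordon} to the restriction of $\bG$ to $\xi_0^\perp$, which is independent of $\bG\xi_0$. The probability that some $(\xi,\bG\xi)$ is bad is then at most twice the probability that some bad pair satisfies
\begin{equation}\label{eq:aux}
\big|y-\alpha\bG\xi_0-\|\xi^\perp\|\bg\big|\le n^{-1/2}\bzeta\cdot\xi^\perp .
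\end{equation}
W.o.p.\ the right side is at most $w(\|\xi\|)+o(1)$. Also, w.o.p.\ the empirical law of $(\bG\xi_0,\bg,\bz)$ is within $o(1)$ of the standard Gaussian law on $\R^3$, since this distance is an $n^{-1/2}$-Lipschitz function of the sample and its mean tends to zero. Couple a uniformly chosen row optimally with $(g_0,g,z)$. Let $e$ be the corresponding entry of the vector on the left of \eqref{eq:aux}, scaled down if necessary so that $\|e\|_2\le w(\|\xi\|)$. This shows that w.o.p.\ no pair satisfying \eqref{eq:aux} is bad, and proves the claim.

Whenever we apply the claim to $\bG_{t+1}$, we take $\xi_0=\xi(\bar x_t)/\|\xi(\bar x_t)\|$.

\medskip\noindent\emph{Step 3: two scalar inequalities.}
We show that for every sigmoid $F$ there is a number $\gap(F)>0$ such that, for independent standard normals $g,z$ and all $\tau\ge1$,
\begin{align}
\E\sup_{x\in\R}\big[2zF(x)-(x-g)^2\big]&\le\E F'(g)^2-\gap(F),\label{eq:A}\\
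\E\sup_{x\in\R}\big[2zF(x)-F(x)^2-(x-\tau g)^2\big]&\le\E\big[F'(g)^2-F(g)^2\big]-\gap(F).\label{eq:B}
\end{align}
Let $\gamma_v$ be the centred Gaussian density of variance $v$, and put
\[
\Psi(v,y)=\E(\sqrt v\,g-y)_+,\qquad \psi(y)=\Psi(1,y).
\]
Then $\partial_v\Psi=\gamma_v(y)/2$ and $\int_0^\infty\psi=1/4$. For $j\in\{0,1\}$, the process $Z(x)=2zF(x)-jF(x)^2-(x-\tau g)^2$ satisfies
\[
\sup Z\le Z(0)+\int_0^\infty(Z')_++\int_{-\infty}^0(-Z')_+ .
\]
The two integrals have the same mean because $F$ is odd. Since $Z'/2=zF'+\tau g-x-jFF'$, we obtain
\begin{equation}\label{eq:variation}
\E\sup Z\le T_j(\tau)\coloneqq4\int_0^\infty\Psi\big(\tau^2+F'^2,\ x+jFF'\big)\,dx-\tau^2 .
\end{equation}

First take $j=0$ and $\tau=1$. For $0<u<F'(0)^2$, the set $\{F'^2>u\}$ is an interval $(-x_u,x_u)$. Therefore
\begin{align*}
T_0(1)&=2\int_0^\infty\!\!\int_0^{F'(x)^2}\gamma_{1+u}(x)\,du\,dx
=\int_0^{F'(0)^2}\Prob\big(\sqrt{1+u}\,|g|<x_u\big)\,du\\
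&<\int_0^{F'(0)^2}\Prob\big(|g|<x_u\big)\,du=\E F'(g)^2 .
\end{align*}

Next take $j=1$. For $x\ge0$ we have $F\ge xF'$, so for $\tau\ge1$,
\begin{equation}\label{eq:shape}
\frac{x+FF'}{\sqrt{\tau^2+F'^2}}\ge\frac{x(1+F'^2)}{\tau\sqrt{1+F'^2}}\ge\frac x\tau .
\end{equation}
It follows that $\gamma_{\tau^2+F'^2}(x+FF')\le\gamma_{\tau^2}(x)$. The derivative of $T_1$ with respect to $\tau^2$ is thus at most $2\int_0^\infty\gamma_{\tau^2}-1=0$, and $T_1(\tau)\le T_1(1)$. On $(0,\infty)$, introduce
\[
y=\frac{x+FF'}{\sqrt{1+F'^2}},\qquad U=(F-xF')\,|F''|>0 .
\]
The integrand of $T_1(1)$ is $\sqrt{1+F'^2}\,\psi(y)$, and differentiation gives
\[
\sqrt{1+F'^2}=y'+\frac{U}{(1+F'^2)^{3/2}} .
\]
Now $4\int_0^\infty\psi(y)y'\,dx=1$, the function $\psi$ is decreasing, and $y\ge x$ by \eqref{eq:shape}. Hence
\begin{equation}\label{eq:deficit}
T_1(1)=4\int_0^\infty\frac{\psi(y)\,U}{(1+F'^2)^{3/2}}\,dx<4\int_0^\infty\psi(x)\,U\,dx=\E\big[F'(g)^2-F(g)^2\big].
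\end{equation}
For the last equality, observe that the function
\[
x\mapsto\int_x^\infty\Big[F'(x)^2-\big(F(x)+F'(x)(u-x)\big)^2\Big]\gamma_1(u)\,du
\]
vanishes at $0$ and at $\infty$. Its derivative is $2\psi U-(F'^2-F^2)\gamma_1$, because $\int_x^\infty u(u-x)\gamma_1(u)\,du=\int_x^\infty\gamma_1$.

Let $\gap(F)$ be the smaller of the margins in the two strict inequalities. This proves \eqref{eq:A} and \eqref{eq:B}. By dominated convergence in \eqref{eq:variation}, $\gap(a\phi(b\,\cdot))$ is continuous in $a,b>0$.

We shall also need the identity in \eqref{eq:deficit} for $F=\phi(\sqrt s\,\cdot)$. It reads
\[
\Delta(s)\coloneqq s\chi_s-V(s)+\sigma_b^2
=4\sigma_w^2\sqrt s\int_0^\infty\psi\Big(\frac u{\sqrt s}\Big)\big(\phi(u)-u\phi'(u)\big)|\phi''(u)|\,du .
\]
So $\Delta$ is increasing, and therefore so is $s\mapsto s\chi_s$.

\medskip\noindent\emph{Step 4: contraction of the weighted width.}
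In Steps 4--6 we assume $\chi\le1$. Let $q\in I$, $s=\min(q,q_*)$ and $\omega>0$. Let $H$ be any random variable, possibly depending on both $g$ and $z$, with $\|H-\sqrt q\,g\|_2\le\omega\sqrt s$. Put
\[
X=\sigma_w\E[z\phi(H)],\qquad q_+=\sigma_w^2\E\phi(H)^2+\sigma_b^2,\qquad s_+=\min(q_+,q_*).
\]
We show that
\begin{equation}\label{eq:contract}
|X|\le\Gamma(\omega)\sqrt{s_+},
\end{equation}
where $\Gamma$ is a continuous function, depending only on $\phi,\sigma_w,\sigma_b$, with $0<\Gamma(\omega)<\sqrt\chi\,\omega$. Replacing $z$ by $-z$ if necessary, assume $X\ge0$, and let $\lambda=\omega/\sqrt{\chi s_+}$.

If $q_+\ge q_*$, use \eqref{eq:A} with $F=(\lambda\sigma_ws/q)\,\phi(\sqrt q\,\cdot)$ at the point $x=H/\sqrt q$. After multiplying by $q/s\ge1$, we get
\[
2\lambda X\le\omega^2+\lambda^2s\chi_q-\gap(F),\qquad\text{and}\qquad s\chi_q\le s\chi_s\le q_*\chi=\chi s_+ .
\]
If $q_+<q_*$, use \eqref{eq:B} with $F=\lambda\sigma_w\phi(\sqrt s\,\cdot)$ and $\tau=\sqrt{q/s}$ at the point $x=H/\sqrt s$. We get
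\[
2\lambda X\le\omega^2+\lambda^2\big(q_+-\sigma_b^2+\Delta(s)\big)-\gap(F),
\]
and $\Delta(s)\le\Delta(q_*)$ gives
\[
q_+-\sigma_b^2+\Delta(s)\le q_+-(1-\chi)q_*\le\chi q_+=\chi s_+ .
\]
In both cases $2\lambda X\le2\omega^2-\gap(F)$, where $F=\omega a\,\phi(b\,\cdot)$ with $(a,b)$ in a fixed compact subset of $(0,\infty)^2$. The minimum $G(\omega)$ of $\gap(F)$ over this set is positive and continuous in $\omega$. Thus \eqref{eq:contract} holds with $\Gamma(\omega)=\sqrt\chi\,\max\{\omega/2,\ \omega-G(\omega)/(2\omega)\}$.

Define $\omega_1=2\sigma_w\sup|\phi|/\sigma_b$ and $\omega_{t+1}=\Gamma(\omega_t)$. Then $\omega_t\to0$, geometrically if $\chi<1$. Let $K_t$ be the closure of $f_t(\R^n)$, and let $\bz$ be a standard Gaussian vector independent of the network. For every $t\ge1$, w.o.p.
\begin{equation}\label{eq:width}
\sigma_w|\langle\bz,x\rangle|\le\omega_t\sqrt{\min(q(x),q_*)}+o(1)\qquad\text{for all }x\in K_t .
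\end{equation}
For $t=1$ this follows from the Cauchy--Schwarz inequality. If it holds for $t$, then $\Xi=\xi(K_t)$ satisfies \eqref{eq:profile} with $w(\rho)=\omega_t\min(\rho,\sqrt{q_*})$. The claim, followed by \eqref{eq:contract} with $H=Y+e$, gives it for $t+1$.

\medskip\noindent\emph{Step 5: collapse of the image.}
For $x\in K_t$, let $x_+$ be its image under the next layer. In the application of the claim just made, $\|e\|_2\le C\omega_t$. Hence w.o.p.\ $|q(x_+)-V(q(x))|\le C\omega_t+o(1)$ on $K_t$. By \eqref{eq:V}, w.o.p.
\[
\sup_{x\in K_t}\Big|\log\frac{q(x)}{q_*}\Big|\le\ell_t+o(1),\qquad
\ell_1=C,\quad \ell_{t+1}=\Big(1-\frac{\sigma_b^2}{q_{\max}}\Big)\ell_t+C\omega_t .
\]

Let $p$ be the cosine of the angle between $\xi(x)$ and $\xi(\bar x_t)$, and $p_+$ the corresponding cosine one layer later. In \eqref{eq:model}, discard $e$ and replace $q(x)$ by $q_*$. Since $\phi$ is bounded and Lipschitz, we find w.o.p., uniformly on $K_t$, that $|p_+-R(p)|\le C(\ell_t+\omega_t)+o(1)$, where
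\[
q_*R(p)=\sigma_w^2\,\E\Big[\phi(\sqrt{q_*}\,g_0)\,\phi\big(\sqrt{q_*}\,(pg_0+\sqrt{1-p^2}\,g)\big)\Big]+\sigma_b^2 .
\]
The Hermite expansion gives $R(p)=\sum_kR_kp^k$ with $R_k\ge0$, $\sum R_k=1$ and $\sum kR_k=\chi$. Only $k=0$ and odd $k$ occur, so $R$ is increasing. Some $k\ge3$ occurs because $\phi$ is not linear, so $1-R(1-y)<\chi y$ for $0<y\le2$.

Consequently $1-p\le y_t+o(1)$ on $K_t$ w.o.p., where
\[
y_1=2,\qquad y_{t+1}=\min\big\{2,\ 1-R(1-y_t)+C(\ell_t+\omega_t)\big\}.
\]
The upper limit $y$ of this sequence satisfies $y\le1-R(1-y)$, and so $y=0$. When $\chi<1$, both $\ell_t$ and $y_t$ decay geometrically. We conclude that there are numbers $\varepsilon_t>0$ tending to zero, geometrically if $\chi<1$, such that w.o.p.
\begin{equation}\label{eq:collapse}
\sup_{x\in K_t}|x-\bar x_t|\le\varepsilon_t .
\end{equation}
This proves the assertion about the diameter.

\medskip\noindent\emph{Step 6: the upper bounds in (i) and (ii).}
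Let $\mathcal V_t$ be the closure of $\{\bJ_t(x)v:x\in\R^n,\ |v|\le1\}$, with $\bJ_0=\mathbf I$. For $a\ge0$, let $M_t(a)$ be the least deterministic number such that w.o.p.
\[
|v|^2+a\langle\bz,v\rangle^2\le M_t(a)+o(1)\qquad\text{for all }v\in\mathcal V_t .
\]
It is finite and nondecreasing in $a$. Moreover $M_0(a)\le1+a$, and $M_t(a')\le(a'/a)M_t(a)$ for $a'\ge a>0$. As $L_{m,n}^2\le M_m(0)+o(1)$ w.o.p., our task is to bound $M_m(0)$. Setting $\varepsilon_0=1$, we shall prove that for $a\ge1$,
\begin{equation}\label{eq:recursion}
M_{t+1}(a)\le\chi\Big(1+\frac{C_0}a\Big)M_t(a+C_0)+C_0\,a\sqrt{\varepsilon_t}\,M_t(0).
\end{equation}

By \eqref{eq:collapse}, w.o.p.\ every element of $\mathcal V_{t+1}$ has the form $v_+=\sigma_w\bD\bW_{t+1}v$ with $v\in\mathcal V_t$. Here $\bD$ is diagonal with entries in $[0,\phi'(0)]$, and its diagonal is within $C\varepsilon_t$ of $\phi'(\bar h_{t+1})$ in the norm $|\cdot|$. For $a'>0$, apply the claim to $\Xi=\{(v/\sqrt n,0):v\in\mathcal V_t\}$ with
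\[
w(\rho)=\min\Big\{\rho,\ \sqrt{(M_t(a')-\rho^2)_+/a'}\Big\}.
\]
Write $\rho=|v|$. The variable $e$ in \eqref{eq:model} then satisfies
\begin{equation}\label{eq:e}
\|e\|_2\le\rho,\qquad \rho^2+a'\|e\|_2^2\le M_t(a')+o(1).
\end{equation}
Carrying the entries of $\sigma_w\bD$ through the Wasserstein coupling, we obtain a random variable $d\in[0,\sigma_w\phi'(0)]$ such that
\[
|v_+|^2=\E\big[d^2(Y+e)^2\big]+o(1),\qquad \langle\bz,v_+\rangle=\E\big[zd(Y+e)\big]+o(1).
\]
With $\bar d=\sigma_w\phi'(\sqrt{q_*}\,g_0)$, it satisfies $\|d-\bar d\|_2\le C\varepsilon_t$, and hence $\|d-\bar d\|_4\le C\sqrt{\varepsilon_t}$.

We have $\E\bar d^2=\chi$. Since $\bar d^2$ decreases with $g_0^2$, we also have $\E[\bar d^2g_0^2]\le\chi$, and so $\E[\bar d^2Y^2]\le\chi\rho^2$. Finally, $\E[z\bar dY]=0$. H\"older's inequality and $\|e\|_2\le\rho$ now give
\begin{align*}
\E\big[d^2(Y+e)^2\big]&\le\chi\rho^2+2\,\E[\bar d^2Ye]+C\|e\|_2^2+C\sqrt{\varepsilon_t}\,\rho^2,\\
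\big(\E[zd(Y+e)]\big)^2&\le\big(\E[z\bar de]\big)^2+C\sqrt{\varepsilon_t}\,\rho^2 .
\end{align*}
The variables $z\bar d$ and $\bar d^2Y$ are orthogonal, so $e$ cannot be aligned with both. If $e_\perp$ is the $L^2$ norm of the component of $e$ orthogonal to $z\bar d$, then
\[
\big(\E[z\bar de]\big)^2=\chi\big(\|e\|_2^2-e_\perp^2\big),\qquad \E[\bar d^2Ye]\le C\rho\,e_\perp .
\]
Using $2C\rho e_\perp-a\chi e_\perp^2\le C^2\rho^2/(a\chi)$, we arrive at
\[
|v_+|^2+a\langle\bz,v_+\rangle^2\le
\chi\Big[\Big(1+\frac{C_0}a\Big)\rho^2+(a+C_0)\|e\|_2^2\Big]+C_0\,a\sqrt{\varepsilon_t}\,\rho^2+o(1),
\]
where $C_0$ does not depend on $a'$. Taking $a'=a+C_0$ in \eqref{eq:e} proves \eqref{eq:recursion}.

We use this recursion twice. With $a$ fixed, it yields
\[
M_{t+1}(a)\le\Big[\chi\Big(1+\frac{C_0}a\Big)^2+C_0\,a\sqrt{\varepsilon_t}\Big]M_t(a).
\]
Since $\varepsilon_t\to0$ and $a$ can be taken arbitrarily large, $M_t(0)\le\chi^te^{o(t)}$ as $t\to\infty$. This proves (ii).

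If $\chi<1$, the geometric decay of $\varepsilon_t$ then shows that $\sum_t\sqrt{\varepsilon_t}\,\chi^{-t}M_t(0)$ is finite. Iterating \eqref{eq:recursion} along $a_t=m+C_0(m-t)$, we obtain
\[
\chi^{-m}M_m(a_m)\le e^{C_0}\Big(1+a_0+C_0a_0\sum_{t\ge0}\sqrt{\varepsilon_t}\,\chi^{-t-1}M_t(0)\Big)\le Cm,
\]
which proves (i).

\medskip\noindent\emph{Step 7: separation of pairs in the chaotic phase.}
From now on $\chi>1$. We shall retain, at each layer, an exponentially small fraction of the inputs on which the slopes are unusually large. To repeat this selection indefinitely, we need the retained points to remain spread out.

For $x,x'$ with $q=q(x)$ and $q'=q(x')$ in $I$, write $\xi=\xi(x)$ and $\xi'=\xi(x')$, and define $\theta=\theta(x,x')\ge0$ by $\theta^2=\|\xi\|\|\xi'\|-\xi\cdot\xi'$. Both vectors have last coordinate $\sigma_b$, so Lagrange's identity gives $\|\xi\|^2\|\xi'\|^2-(\xi\cdot\xi')^2\ge\sigma_b^2\|\xi-\xi'\|^2$. Hence
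\begin{equation}\label{eq:theta}
c\|\xi-\xi'\|^2\le\|\xi\|\|\xi'\|-|\xi\cdot\xi'|\le\theta^2\le\tfrac12\|\xi-\xi'\|^2 .
\end{equation}
Let a subscript $+$ denote values after an independent layer $\bG$. We show that there are constants $\Lambda>1$, $\kappa\in(0,1/8]$, $C_1$, and an interval $N=[q_*e^{-c_0},q_*e^{c_0}]\subset I$ with the following property. For $k=\kappa n$, all large $n$, and all $x\ne x'$ with $q,q'\in N$,
\begin{equation}\label{eq:pair}
\E\big[\theta_+^{-k};\ \|\bG\|\le3\sqrt n\big]\le(\Lambda\theta)^{-k}+C_1^k .
\end{equation}

Let $Q(p)=\E[\xi_+\cdot\xi'_+]$, viewed as a function of the cosine $p$ of the angle between $\xi$ and $\xi'$. The Cauchy--Schwarz inequality gives $Q(1)\le\sqrt{V(q)V(q')}$. Gaussian integration by parts gives $Q'(p)=\sigma_w^2\sqrt{qq'}\,\E[\phi'(H)\phi'(H')]$, where $H,H'$ are centred Gaussians with variances $q,q'$ and correlation $p$. Recall that $\theta^2=\sqrt{qq'}(1-p)$. By continuity, if $c_0$ and $\theta_0>0$ are small enough, then for $\theta\le\theta_0$,
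\begin{equation}\label{eq:expand}
\sqrt{V(q)V(q')}-Q(p)\ge Q(1)-Q(p)\ge\tfrac12(1+\chi)\,\theta^2 .
\end{equation}
On the other hand,
\[
2\theta_+^2=\|\xi_+-\xi_+'\|^2-\frac{(q_+-q_+')^2}{(\sqrt{q_+}+\sqrt{q_+'})^2}.
\]
By \eqref{eq:theta}, each of $\|\xi_+-\xi_+'\|^2/\theta^2$, $(q_+-q_+')/\theta$, $q_+$ and $q_+'$ is an average of $n$ i.i.d.\ variables with uniformly bounded subexponential norms. Replacing them by their means turns $\theta_+^2$ into the left side of \eqref{eq:expand}. Bernstein's inequality therefore gives $\Lambda_1>1$ such that, for $\theta\le\theta_0$ and large $n$,
\begin{equation}\label{eq:likely}
\Prob(\theta_+\le\Lambda_1\theta)\le e^{-c_1n}.
\end{equation}

We also need a crude bound valid for every $\theta$. When $\|\bG\|\le3\sqrt n$, there are at least $n/2$ coordinates at which both $\bG\xi$ and $\bG\xi'$ have modulus at most $6\sqrt{q_{\max}}$. As $\phi'$ is bounded below on that range,
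\[
\frac{\theta_+^2}{\theta^2}\ge c\min_{\#S=\lceil n/2\rceil}\frac1n\sum_{i\in S}\bg_i^2,\qquad \bg=\frac{\bG(\xi-\xi')}{\|\xi-\xi'\|}.
\]
Summing the negative moments of these chi-squared variables over at most $2^n$ sets gives $\E[(\theta/\theta_+)^{n/4};\|\bG\|\le3\sqrt n]\le C_2^{n/4}$. For $\theta>\theta_0$, H\"older's inequality bounds the left side of \eqref{eq:pair} by $(C_2/\theta_0)^k$. For $\theta\le\theta_0$, H\"older's inequality and \eqref{eq:likely} bound it by
\[
\theta^{-k}\big(\Lambda_1^{-k}+C_2^ke^{-c_1n/2}\big).
\]
Choosing $\kappa$ small and $1<\Lambda<\Lambda_1$ proves \eqref{eq:pair}.

\medskip\noindent\emph{Step 8: the lower bound in (iii).}
Selecting for large slopes also changes $q$, and hence the slopes in later layers. We account for this with the function
\[
A(q)=\sum_{j\ge0}\log\frac{\chi_{V^j(q)}}{\chi},\qquad q\in I,
\]
where $V^j$ is the $j$th iterate of $V$. By \eqref{eq:V}, the series and its derivative converge uniformly. We have $A'\le0$, $A(q_*)=0$ and $A(q)=\log(\chi_q/\chi)+A(V(q))$. For $h\in\R^n$, define
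\[
T(h)=\log\frac{\sigma_w^2|\phi'(h)|^2}{\chi}+A\big(q(\phi(h))\big).
\]
With $\eta>0$ to be chosen below, call $x$ \emph{favourable} for the layer $\bG$ if
\[
T(\bG\xi(x))\ge A(q(x))+\eta\qquad\text{and}\qquad q(x_+)\in N .
\]

Call a probability measure $\nu$ on $\{x:q(x)\in N\}$ \emph{spread} if $\iint\theta^{-k}\,d\nu\,d\nu\le B^k$. We choose the constant $B\ge\Lambda C_1$ so that the uniform measure $\nu_0$ on the sphere $\{q(x)=q_*\}$ is spread. This is possible by Jensen's inequality, since the standard bound on spherical caps gives $\iint\theta^{-n/4}\,d\nu_0\,d\nu_0\le C^n$. Put $\beta=\frac14\kappa\log\Lambda$ and $P=\lceil e^{\beta n}\rceil$. We show that for each spread $\nu$, w.o.p.\ and at a rate independent of $\nu$,
\begin{equation}\label{eq:mass}
\nu\{x:x\text{ is favourable}\}\ge\frac1{2P}.
\end{equation}

Sample $P$ independent points from $\nu$. By Markov's inequality, a given pair has $\theta\le1/(\Lambda B)$ with probability at most $\Lambda^{-k}=e^{-4\beta n}$. So w.o.p.\ all pairs have $\theta>1/(\Lambda B)$.

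Write $\bG=\sqrt{1-\varepsilon^2}\,\bG'+\varepsilon\bG''$ with independent standard Gaussian $\bG',\bG''$, and let $h'=\bG'\xi(x)$. Call a sampled point \emph{typical} if $|\phi(h')|^2$, $|\phi'(h')|^2$ and $|(\phi'\phi'')(h')|^2$ are within a small $\delta>0$ of their conditional means given $x$. By Hoeffding's and Markov's inequalities, w.o.p.\ at least half of the points are typical. At a typical point, $T(h')=A(q(x))+O(\delta)$. When $\|\bG'\|,\|\bG''\|\le3\sqrt n$, Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
T(\bG\xi)\ge A(q(x))+\varepsilon\langle u,\bG''\xi\rangle-C\delta-\varepsilon\,r(\varepsilon),
\end{equation}
where $r(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $n$ and $x$, and
\[
u_i=2\phi'(h_i')\Big[\frac{\phi''(h'_i)}{|\phi'(h')|^2}+\sigma_w^2A'\big(q(\phi(h'))\big)\,\phi(h_i')\Big].
\]
The two terms in the bracket have the same sign, since $A'\le0$. Thus $c\le|u|\le C$ at typical points.

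Given the sample and $\bG'$, the variables $\langle u,\bG''\xi\rangle$ attached to the typical points are centred Gaussians with variances at most $C/n$. By \eqref{eq:theta}, the difference of any two has variance at least
\[
\frac2n\,|u||u'|\big(\|\xi\|\|\xi'\|-|\xi\cdot\xi'|\big)\ge\frac cn .
\]
Sudakov's minoration \cite[Theorem~3.18]{LT} bounds the mean of their maximum below by $c\sqrt{\log(P/2)/n}$. By Gaussian concentration, the maximum is w.o.p.\ at least a constant $c_2$ that does not depend on $\varepsilon$ or $\delta$.

Choose $\varepsilon$ small and then $\delta$ much smaller. By \eqref{eq:taylor}, the maximising point satisfies $T(\bG\xi)\ge A(q(x))+\eta$ with $\eta=c_2\varepsilon/2$. It also satisfies $|q(x_+)-V(q(x))|\le C(\varepsilon+\delta)$. Hence $q(x_+)\in N$, because $V(N)$ lies in the interior of $N$ by \eqref{eq:V}. So w.o.p.\ the sample contains a favourable point. For any $\bG$ violating \eqref{eq:mass}, the sample would miss the favourable set with probability at least $1/2$. This proves \eqref{eq:mass}.

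Now condition $\nu$ on the favourable set, and let $\nu_+$ be its image under the layer. By \eqref{eq:mass}, \eqref{eq:pair} and Markov's inequality, w.o.p.
\[
\iint\theta^{-k}\,d\nu_+\,d\nu_+\le4P^2e^{\beta n}\big[(B/\Lambda)^k+C_1^k\big]\le32\,e^{-\beta n}B^k .
\]
Thus $\nu_+$ is again spread. Starting from $\nu_0$ and conditioning on the earlier layers at each stage, we find w.o.p.\ an input $x_0$ with $q(x_0)=q_*$ whose trajectory is favourable for all $m$ layers. The terms involving $A$ telescope, leaving
\begin{equation}\label{eq:slopes}
\prod_{t=1}^m\sigma_w^2\tr\bD_t^2\ge c\,e^{\eta m}\chi^m .
\end{equation}

It remains to pass from the slopes to the Jacobian. W.o.p., simultaneously for all diagonal matrices $\bD_1,\dots,\bD_m$ with entries in $[0,\phi'(0)]$,
\begin{equation}\label{eq:frobenius}
\frac1n\|\bD_m\bW_m\cdots\bD_1\bW_1\|_{\mathrm F}^2=\prod_{t=1}^m\tr\bD_t^2+o(1).
\end{equation}
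Indeed, for deterministic $\bD_t$ the product of traces is exactly the mean of the left side. Replace each $\bW_t$ by its Frobenius projection onto the convex set $\{\|\bW\|\le3\}$. This changes nothing w.o.p., and changes the mean by $o(1)$ uniformly in the $\bD_t$. The left side is then an $O(1/n)$-Lipschitz function of the underlying standard Gaussians, for fixed $m$. A fixed deviation thus has probability exponentially small in $n^2$. A union bound over an entrywise grid of $e^{O(n)}$ choices of the diagonals proves \eqref{eq:frobenius}.

Combining \eqref{eq:slopes} and \eqref{eq:frobenius}, we obtain w.o.p.
\[
L_{m,n}^2\ge\frac1n\|\bJ_m(x_0)\|_{\mathrm F}^2\ge c\,e^{\eta m}\chi^m-o(1),
\]
which is (iii).
\end{proof}

\begin{thebibliography}{Ber+26}

\bibitem[Ber+26]{Berlyand}
L.~Berlyand, R.~Sarapin, Y.~Shmalo, V.~Slavin and S.~Sodin.
Randomly initialized autoencoders: fixed points and edge-of-chaos.
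arXiv:2608.14638, 2026.

\bibitem[DFZ26]{DFZ}
J.~Dick, M.~Feischl and F.~Zehetgruber.
High probability derivative bounds for random tanh neural networks on a hypercube.
arXiv:2608.26526, 2026.

\bibitem[Dir+25]{Dirksen}
S.~Dirksen, P.~Finke, P.~Geuchen, D.~St\"oger and F.~Voigtlaender.
Near-optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks.
Preprint, 2025.

\bibitem[Gem80]{Geman}
S.~Geman.
A limit theorem for the norm of random matrices.
\emph{Ann. Probab.} 8 (1980), 252--261.

\bibitem[GSB16]{GSB}
R.~Giryes, G.~Sapiro and A.~M.~Bronstein.
Deep neural networks with random Gaussian weights: a universal classification strategy?
\emph{IEEE Trans. Signal Process.} 64 (2016), 3444--3457.

\bibitem[Gor85]{Gordon}
Y.~Gordon.
Some inequalities for Gaussian processes and applications.
\emph{Israel J. Math.} 50 (1985), 265--289.

\bibitem[Kau68]{Kaufman}
R.~Kaufman.
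On Hausdorff dimension of projections.
\emph{Mathematika} 15 (1968), 153--155.

\bibitem[LT91]{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[MZ22]{MZ}
A.~Montanari and K.~Zhou.
Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks.
arXiv:2206.06526, 2022.

\bibitem[NN24]{NN}
T.~Nait Saada and A.~Naderi.
A simple proof of almost sure convergence for the largest singular value of a product of Gaussian matrices.
arXiv:2409.20180, 2024.

\bibitem[Pas20]{Pastur}
L.~Pastur.
On random matrices arising in deep neural networks. Gaussian case.
arXiv:2001.06188, 2020.

\bibitem[PSG17]{PSG}
J.~Pennington, S.~S.~Schoenholz and S.~Ganguli.
Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice.
\emph{Advances in Neural Information Processing Systems} 30, 2017.

\bibitem[P\.Z11]{PZ}
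K.~A.~Penson and K.~\.Zyczkowski.
Product of Ginibre matrices: Fuss--Catalan and Raney distributions.
\emph{Phys. Rev. E} 83 (2011), 061118.

\bibitem[Poo+16]{Poole}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli.
Exponential expressivity in deep neural networks through transient chaos.
\emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem[Sch+17]{Schoenholz}
S.~S.~Schoenholz, J.~Gilmer, S.~Ganguli and J.~Sohl-Dickstein.
Deep information propagation.
\emph{International Conference on Learning Representations}, 2017.

\end{thebibliography}
\end{document}
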